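\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linktoc=page,colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{propositionB}{Proposition B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title[Synaptic Neural Balance from a Maximum Principle]
{Synaptic Neural Balance from a Maximum Principle: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron is balanced when its incoming and outgoing weights have the same
cost. The main theorem of Baldi, Alexos, Domingo, and Rahmansetayesh says that
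if the neurons of a network are balanced one at a time, each infinitely often,
then the weights converge to a balanced state that does not depend on the
order. We give a short, self-contained proof. Measured from the balanced
state, the logarithmic scaling factors obey a maximum principle. Applied just
after the visits to a neuron, this principle passes the largest asymptotic
error from neighbor to neighbor until it reaches a visible unit, where the
error is zero. No estimate of the decrease of the regularizer and no theorem
on coordinate descent is needed. The proof covers recurrent networks,
arbitrary gaps between visits, and all continuous, strictly increasing costs.
For $L_p$ regularizers ($p>0$) it gives every assertion of the original
theorem. For general costs, the quantity that decreases is an integral of the
cost, and examples show that the original statement needs this correction.
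\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A ReLU neuron has a free scale: its incoming weights can be multiplied by
$\lambda>0$, and its outgoing weights by $1/\lambda$, with no effect on what
the network computes. Balancing the neuron uses this freedom to make the costs
of the two sets of weights equal. In doing so it usually unbalances the
adjacent neurons. Nevertheless, by the main theorem of Baldi, Alexos, Domingo,
and Rahmansetayesh \cite[Theorem 9.1]{BADR}, repeated balancing always
converges, and the limit is the same for every schedule that keeps visiting
every neuron. Our purpose is to prove this theorem as simply as possible.

\medskip
\noindent{\bf Basic Example:}
Take a chain of units $0,1,\dots,N$ with the $L_2$ cost. In the balanced
state, all the weights have the same magnitude. Let $y_i$ be the logarithm of
the factor by which unit $i$ is scaled \emph{relative to that state}, with
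$y_0=y_N=0$. Balancing neuron $i$ replaces $y_i$ by $(y_{i-1}+y_{i+1})/2$.
Thus, just after a visit, $|y_i|$ can be maximal only if both neighbors have
the same value as $i$. In a general network with a general cost there is no
such formula, but this last property survives, and it is enough to force
$y\to0$.

\medskip
The argument in \cite{BADR} is written for $L_p$ costs and follows the
decrease $\Delta R$ of the regularizer at each step. It infers that the
scaling factors converge from their boundedness and from
$\sum\Delta R<\infty$. This inference needs more justification, because
$\Delta R$ is quadratic in the size of the step. Other proofs for neural
networks restrict the architecture and the schedule. The work in \cite{SGGJ}
treats layered networks visited cyclically. The recent work in \cite{LNV}
treats acyclic networks with the $L_2$ cost, prescribed imbalances, and
bounded gaps between visits. Both invoke Tseng's theorem on coordinate descent
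\cite{Tseng}. Parallel updates are studied in \cite{Saul}. If the visible
units are merged, $L_p$ balancing becomes Osborne's matrix iteration
\cite{Osborne,Grad} with one index held fixed. Recent analyses of that
iteration also follow the decrease of the objective \cite{AP,CAD}.

The closest earlier work is on convex network flows. In logarithmic variables,
balancing is the relaxation method of Bertsekas and El Baz \cite{BE} and of
Bertsekas, Hosein, and Tseng \cite{BHT}, who allow updates in any order. The
convergence statement is essentially a case of their theory, and we claim no
novelty for it. The ingredients of our proof are also known. Obtaining a
balanced state by convex minimization is classical \cite{Osborne,EHRS}, and
the variables $L_{ij}$ and their constraints come from \cite{BADR}. The
maximum-norm distance to a fixed point is used in \cite{TBT} under bounded
delays, and scaling factors are measured from a limit state in \cite{SS}. For
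the related $\ell^p$-energy dynamics on graphs, Amir, Nazarov, and Peres
\cite{ANP} show that every limit point is a fixed point and then apply the
maximum principle (see also \cite{GPZ}). Applying a comparison principle
directly to upper limits is an idea from the theory of viscosity solutions
\cite{BS}.

Here we combine these ingredients so that the main step of the usual proofs
disappears: we never have to show that a limit point of the algorithm is
balanced at every neuron. We only need it to be balanced at \emph{one} neuron,
and this is automatic if the limit is taken along the visits to that neuron.
The resulting convergence argument takes two paragraphs. The whole proof uses
only calculus and compactness, and none of the results cited above.

\section{Scaling and Balancing}

\subsection{Scaling}

A network is a finite directed graph whose units are either visible (inputs
and outputs) or hidden. We write $j\to i$ for a connection, $w_{ij}\neq0$ for
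its weight, and we then call $i$ and $j$ \emph{neighbors} of each other.
Biases are weights from a constant input unit. The hidden units are BiLU
neurons, that is, their activation functions satisfy
$f(\lambda x)=\lambda f(x)$ for $\lambda>0$. Zero weights and self-connections
are unchanged by scaling and cancel from the balance equation, so we leave
them out of the graph. As in the proof in \cite{BADR}, we assume that
\emph{every unit lies on a directed walk from an input to an output}. Directed
cycles are allowed.

\begin{definition}[Scaling]
Let $\U$ be the space of real vectors $u=(u_i)$, indexed by the units, that
vanish on the visible units. For $u\in\U$, put $L_{ij}(u)=u_i-u_j$ for each
connection $j\to i$. The rescaling $W^u$ of the weights $W$ has weights
$e^{L_{ij}(u)}w_{ij}$.
\end{definition}

Thus neuron $i$ is scaled by $\Lambda_i=e^{u_i}$, and $(W^u)^v=W^{u+v}$. By
homogeneity, the activity of each unit $i$ is multiplied by $\Lambda_i$ (in a
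recurrent network, the initial state is scaled in the same way). Since
$\Lambda_i=1$ at the outputs, $E(W^u)=E(W)$ for any error function $E$ that
depends only on the input-output map.

\subsection{Balancing}

The regularizer is $R(W)=\sum_{j\to i}g_{ij}(|w_{ij}|)$, where each cost
$g_{ij}$ is continuous and strictly increasing on $[0,\infty)$, with
$g_{ij}(0)=0$. The $L_p$ case is $g_{ij}(x)=x^p$. These are the conditions of
\cite[Theorem 5.2]{BADR}, where monotonicity must be strict for the balancing
factor to be unique, except that we do not need the costs to be unbounded.

\begin{definition}[Balance]
A hidden neuron $i$ is balanced in $W$ if
\begin{equation}\label{eq:balance}
\sum_{j:\,j\to i}g_{ij}(|w_{ij}|)=\sum_{k:\,i\to k}g_{ki}(|w_{ki}|).
\end{equation}
We say that $W$ is balanced if every hidden neuron is balanced in $W$.
\end{definition}

Scale neuron $i$ alone by $\lambda$. As $\lambda$ runs over $(0,\infty)$, the
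left side of Equation~\ref{eq:balance} increases strictly from $0$ and the
right side decreases strictly to $0$. By continuity, they agree at exactly one
value $\lambda^*$. To \emph{balance} $i$ is to scale it by $\lambda^*$.

\begin{remark}
In \cite{BADR}, balancing is also described as choosing the factor that
minimizes $R$. The two rules agree for $L_p$ costs, but not in general. The
minimizing rule is treated in Corollary~\ref{cor:min}.
\end{remark}

\begin{proposition}[Maximum Principle]\label{prop:max}
Let $V$ be a set of weights and let $y\in\U$. Suppose that the hidden neuron
$i$ is balanced in both $V$ and $V^y$, and that $|y_i|\ge|y_j|$ for every
neighbor $j$ of $i$. Then $y_j=y_i$ for every neighbor $j$ of $i$.
\end{proposition}

\begin{proof}
Suppose that $y_i\ge0$, so that $y_i\ge y_j$ for every neighbor $j$. In
passing from $V$ to $V^y$, no term on the left of Equation~\ref{eq:balance}
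decreases, and no term on the right increases. The equation holds before and
after, so no term changes. Since the costs are strictly increasing, $y_j=y_i$
for every neighbor $j$. If $y_i<0$, exchange left and right.
\end{proof}

\section{Convergence of Stochastic Balancing}

\subsection{Notation}

Fix initial weights $W$ and a sequence $i_1,i_2,\dots$ in which every hidden
neuron appears infinitely often. The sequence may be deterministic or a
realization of a random schedule. For instance, independent draws from a
distribution of full support have this property almost surely. Let $W(0)=W$,
and obtain $W(t)$ from $W(t-1)$ by balancing $i_t$. Then $W(t)=W^{u(t)}$,
where $u(0)=0$ and only the coordinate $i_t$ changes at time $t$. The
cumulative factor of neuron $i$ is $\Lambda_i(t)=e^{u_i(t)}$, and the factor
applied to it at time $t$ is $\lambda_i^*(t)=\Lambda_i(t)/\Lambda_i(t-1)$.

Let $\LL$ be the linear space of vectors $L=(L_{ij})$, indexed by the
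connections, such that $\sum_\pi L_{ij}=0$ whenever $\pi$ is a directed path
from an input to an output, or a directed cycle. It depends only on the
architecture. Define
\begin{equation}\label{eq:Phi}
\Phi(L)=\sum_{j\to i}\int_0^{L_{ij}}g_{ij}(e^s|w_{ij}|)\,ds .
\end{equation}
The integrands are continuous and strictly increasing, so $\Phi$ is
continuously differentiable and strictly convex. In the $L_p$ case it is the
regularizer, up to normalization:
\begin{equation}\label{eq:Lp}
R(W^u)=R(W)+p\,\Phi(L(u)).
\end{equation}

\subsection{Convergence to a Unique Balanced State}

\begin{theorem}[Convergence of Stochastic Balancing]\label{thm:main}
In the setting above:
\begin{enumerate}
\item[(a)] The map $u\mapsto L(u)$ is a linear bijection from $\U$ onto $\LL$.
The function $\Phi$ has a unique minimizer $L(u^*)$ on $\LL$, and $W'=W^{u^*}$
is the only balanced rescaling of $W$.

\item[(b)] For every schedule as above, $u(t)\to u^*$. Consequently
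\[
\Lambda_i(t)\to e^{u_i^*}\in(0,\infty),\quad \lambda_i^*(t)\to1,\quad
W(t)\to W',\quad R(W(t))\to R(W').
\]
The trajectory $L(u(t))$ starts at the origin, stays in $\LL$, and converges
to the minimizer. Moreover, $E(W(t))=E(W')=E(W)$ for all $t$.

\item[(c)] The value of $\Phi$ never increases along the trajectory, and
$\Phi(L(u^*))\le\Phi(0)$, with equality if and only if $W$ is balanced.
\end{enumerate}
For every $L_p$ regularizer, $p>0$, the same statements hold with $R$ in place
of $\Phi$.
\end{theorem}

\begin{proof}
\emph{(a) The balanced state.}
The sum of $L_{ij}(u)$ along a directed walk telescopes. Hence $L(u)\in\LL$,
and $u_i$ is recovered as the sum along any walk from an input to $i$.
Conversely, let $L\in\LL$. Every input-output walk splits into an input-output
path and cycles, so its sum is zero. All walks from the inputs to a unit $i$
therefore have the same sum $u_i$, because they can all be continued to an
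output in the same way. This defines $u\in\U$ with $L(u)=L$.

The derivative of $\Phi(L(u))$ with respect to $u_i$ is the incoming cost of
$i$ minus its outgoing cost, in $W^u$. So the balanced rescalings correspond
to the critical points of a strictly convex function on $\U$, and it remains
only to show that $\Phi$ attains its minimum on $\LL$. Choose an input-output
walk through each connection, and let $m_{ij}\ge1$ be the total number of
times these walks use $j\to i$. On $\LL$ we have $\sum m_{ij}L_{ij}=0$, and so
\[
\Phi(L)=\sum_{j\to i}\int_0^{L_{ij}}
\bigl(g_{ij}(e^s|w_{ij}|)-\varepsilon m_{ij}\bigr)\,ds
\]
for every $\varepsilon$. For small $\varepsilon>0$, each integrand is
increasing, is positive at $s=0$, and has a negative limit at $-\infty$. Each
integral is then bounded below and tends to $+\infty$ as $|L_{ij}|\to\infty$.
Thus the minimum is attained.

\smallskip
\emph{(b) Convergence.}
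Put $y(t)=u(t)-u^*$, so that $W(t)=(W')^{y(t)}$. The neuron $i=i_t$ is
balanced in both $W'$ and $W(t)$. By Proposition~\ref{prop:max}, it has a
neighbor $j$ with $|y_i(t)|\le|y_j(t)|$. No coordinate other than $i$ changes
at time $t$, so $\max_j|y_j(t)|$ never increases. Hence $y(t)$ is bounded. Let
\[
a_j=\limsup_{t\to\infty}|y_j(t)|,\qquad a=\max_j a_j .
\]

Suppose that $a_i=a$ for a hidden neuron $i$. Since $y_i$ is constant between
visits to $i$, there are times $t_n\to\infty$ with $i_{t_n}=i$ and
$|y_i(t_n)|\to a$. Passing to a subsequence, we may assume that $y(t_n)\to z$.
By continuity, $i$ is balanced in $(W')^z$. Also $|z_i|=a\ge a_j\ge|z_j|$ for
all $j$. Proposition~\ref{prop:max} gives $z_j=z_i$, and therefore $a_j=a$,
for every neighbor $j$ of $i$. Repeating this along a path to an output, we
reach a visible unit $j$ with $a_j=a$. But $y_j(t)=0$ at all times for a
visible unit. Hence $a=0$, that is, $u(t)\to u^*$. The other limits follow by
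continuity, and $E$ is invariant under rescaling.

\smallskip
\emph{(c) Monotonicity.}
Balancing $i$ sets the derivative of the convex function $\Phi(L(u))$ with
respect to $u_i$ to zero, so it minimizes that function over $u_i$. By (a),
$\Phi(L(u^*))\le\Phi(0)$, with equality exactly when $u^*=0$, that is, when
$W$ is balanced. The statement about $L_p$ regularizers follows from
Equation~\ref{eq:Lp}.
\end{proof}

\begin{remark}
Some assumption of connectivity is necessary. Suppose that a connection enters
a set of hidden neurons and none leaves it. Adding the balance equations of
these neurons shows that no balanced state exists.
\end{remark}

\begin{remark}
If some hidden neurons are not BiLU, require $u_i=0$ for them and never visit
them. The proof is unchanged, except that $\Phi$ is minimized over the
corresponding subspace of $\LL$, and the propagation in (b) stops at the first
unit that is not scaled.
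\end{remark}

\subsection{Balancing by Minimization}

The same theorem handles the minimizing rule whenever the regularizer is
differentiable and strictly convex in the variables $L_{ij}$.

\begin{corollary}\label{cor:min}
Suppose in addition that each $g_{ij}$ is continuously differentiable on
$(0,\infty)$ and that $g_{ij}(e^s)$ is strictly convex in $s$. Let each step
scale the visited neuron by the factor that minimizes $R$, and call a neuron
balanced when that factor is $1$. Then Theorem~\ref{thm:main} holds with $R$
in place of $\Phi$.
\end{corollary}

\begin{proof}
The function $h_{ij}(x)=xg_{ij}'(x)$ is nonnegative, continuous, and strictly
increasing. It tends to $0$ as $x\to0$, because
$\int_0^1h_{ij}(x)\,dx/x=g_{ij}(1)$ is finite. Apply Theorem~\ref{thm:main} to
the costs $h_{ij}$. Equation~\ref{eq:Phi} then gives
$\Phi(L(u))=R(W^u)-R(W)$. As in the proof of (c), balancing a neuron for these
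costs is the same as minimizing $R$ over its scale.
\end{proof}

\section{Discussion}

\subsection{Comparison with Other Proofs}

A descent proof has to turn a small decrease of the objective into approximate
balance of all the neurons at the same time. This requires control of what
happens to a neuron between its visits, which is the role of the restrictions
on the schedule and of Tseng's theorem in \cite{SGGJ,LNV}. The approach of
\cite{BE} allows any schedule, but goes through network flow duality and the
order properties of the update map. In part (b) above, a neuron is examined
only at the moments when it has just been balanced. We need no descent
estimate, no prior proof that the steps tend to zero, no regularity of the
update map, and no auxiliary iteration. Convexity enters that part only by
supplying the reference state $W'$.

\subsection{Comparison with the Original Statement}

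For $L_p$ regularizers, Theorem~\ref{thm:main} contains every assertion of
\cite[Theorem 9.1]{BADR}. For general costs, the literal statement of that
theorem is false under either balancing rule (Appendix A). Under the
equalizing rule, $R$ can increase. Theorem~\ref{thm:main} shows that all the
other assertions remain true, with $\Phi$ as the convex objective. Under the
minimizing rule, the limit can depend on the schedule.
Corollary~\ref{cor:min} restores all the assertions for differentiable costs
that are strictly convex in the logarithm of the weight.

\section{Conclusion}

Seen from the balanced state, balancing a neuron moves its logarithmic scale
into the range of the scales of its neighbors. The visible units do not move,
and the maximum principle carries their zero error through the whole network.
This accounts for convergence under every schedule that keeps visiting every
neuron. For layered networks with $L_p$ costs, the same comparison also gives
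a geometric rate that depends only on the depth (Appendix B).

\section*{Appendix A: Two Examples with General Costs}

The costs in both examples are continuous and increase strictly from $0$ to
$\infty$, as required in \cite{BADR}.

\medskip
\noindent{\bf Equalizing can increase $R$.}
Take one hidden neuron, with one incoming weight of cost $x$ and one outgoing
weight of cost $x^2$. The weights $(5/4,4/5)$ have $R=1.89$. Balancing turns
them into $(1,1)$, with $R=2$.

\medskip
\noindent{\bf Minimizing can lead to different limits.}
Take a chain with two hidden neurons, costs $x$, $\max(x,x^3)$, $x$, and
weights $(1,2,1)$. A visit to the first neuron minimizes
$\lambda+\max(2/\lambda,8/\lambda^3)$. This function decreases strictly on
$(0,2]$ and increases strictly on $[2,\infty)$, so the weights become
$(2,1,1)$. A visit to the second neuron now minimizes
$\max(\lambda,\lambda^3)+1/\lambda$, whose only minimizer is $\lambda=1$. Thus
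the weights stay at $(2,1,1)$ forever. By symmetry, a schedule that starts
with the second neuron ends at $(1,1,2)$.

\section*{Appendix B: A Rate of Convergence for Layered Networks}

Consider a network with layers $0,\dots,N$, where $N\ge2$, layer $0$ holds the
inputs, and layer $N$ holds the outputs. Assume that every connection other
than a bias goes from one layer to the next. Let $\ell(i)$ be the layer of
unit $i$ and put $\sigma_\ell=\sin(\pi\ell/N)$. A \emph{round} is an interval
of time in which every hidden neuron is visited at least once.

\begin{propositionB}
For any $L_p$ regularizer, let $C$ be the maximum of
$|u_i^*|/\sigma_{\ell(i)}$ over the hidden neurons. After $r$ disjoint rounds,
$|u_i(t)-u_i^*|\le C\cos^r(\pi/N)$ for every $i$.
\end{propositionB}

\begin{proof}
Write $y=u(t)-u^*$ and $i=i_t$. Let $\alpha$ and $\beta$ be the maxima of
$|y_j|$ over the predecessors and the successors of $i$, respectively. Let
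$K>0$ be the common value of the incoming and outgoing costs of $i$ in $W'$.
In $W(t)$, the incoming cost lies between $Ke^{p(y_i-\alpha)}$ and
$Ke^{p(y_i+\alpha)}$, and the outgoing cost lies between $Ke^{p(-y_i-\beta)}$
and $Ke^{p(-y_i+\beta)}$. These two costs are equal, so
$|y_i|\le(\alpha+\beta)/2$.

Thus, if $|y_j|\le B\sigma_{\ell(j)}$ for all $j$ before the visit, then after
it
\[
|y_i|\le\tfrac12B\bigl(\sigma_{\ell(i)-1}+\sigma_{\ell(i)+1}\bigr)
=B\cos(\pi/N)\,\sigma_{\ell(i)} .
\]
The bound with constant $B$ therefore persists, and after a round it holds
with $B\cos(\pi/N)$. It holds at time $0$ with $B=C$.
\end{proof}

\end{document}
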